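\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\set}[2]{\left\{#1\,\left|\;#2\right.\right\}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{LemmaAndDef}[Theorem]{Lemma and Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Box-constrained control of the Laplace-Beltrami equation on surfaces of genus zero -- an extremal property of the round sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small {\bf Abstract:}
We ask how the shape of a closed surface $\Gamma$ limits the states of $-\Delta_\Gamma y=u$ that can be produced by controls with mean value zero and bounds $a\le u\le b$, $a<0<b$. Among smooth surfaces of genus zero and given area, the round sphere has the reachable set of smallest $L^p$-radius, and for $1<p<\infty$ it is the only minimizer. For positive control cost it is also the only maximizer of the tracking cost of the cheapest mean-free target of given norm. Both results come from an identity: the solution operator of the sphere is an average of copies of the solution operator of $\Gamma$, transported by positive, mass preserving lifts. The statements do not extend to tori.
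}

\section{Introduction}\label{S:Intro}

Let $\Gamma\subset\R^3$ be a closed, connected surface of class $C^\infty$, and let $L^2_0(\Gamma)$ consist of the functions in $L^2(\Gamma)$ with mean value zero. Our starting point is the control problem
\begin{equation}\label{E:Problem}
\begin{split}
\min\; J(u,y)&=\frac12\|y-z\|_{L^2(\Gamma)}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2\\
\text{subject to }\quad&u\in\Uad(\Gamma)=\set{v\in L^2_0(\Gamma)}{a\le v\le b}\,,\\
&-\Delta_\Gamma y=u\,,\quad y\in L^2_0(\Gamma)\,,
\end{split}
\end{equation}
with $a<0<b$, $\alpha>0$ and $z\in L^2_0(\Gamma)$. This is the case $\mathbf c=0$ of Hinze and Vierling \cite[Section 4]{HV11}, who think of $\Gamma$ as a membrane and of $y$ as a concentration. In \cite{HV11}, and in later work such as \cite{Vie11} and \cite{AHK16}, the surface is given and the subject is discretization. Here we let the surface vary and ask which membrane of given area is the hardest to control.

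After scaling, $\Gamma$ has the area $4\pi$ of the unit sphere $\Sp$. Let $S_\Gamma:u\mapsto y$ be the solution operator, extended by zero on the constants, and put $S_0=S_\Sp$. We measure controllability by the radius of the reachable set and by the cost of the cheapest target of a fixed norm $r>0$,
\begin{align*}
R_p(\Gamma)&=\max\set{\|S_\Gamma u\|_{L^p(\Gamma)}}{u\in\Uad(\Gamma)}\,,\qquad 1\le p\le\infty\,,\\
V(\Gamma)&=\min\set{J(u,S_\Gamma u)}{u\in\Uad(\Gamma),\ z\in L^2_0(\Gamma),\ \|z\|_{L^2(\Gamma)}=r}\,.
\end{align*}
For $\Gamma$ of genus zero and all values of the parameters we prove in Section \ref{S:Control} that
\begin{equation}\label{E:Main}
R_p(\Gamma)\ge R_p(\Sp)\qquad\text{and}\qquad V(\Gamma)\le V(\Sp)\,.
\end{equation}
Unless $\Gamma$ is a round sphere, the second inequality is strict, and so is the first for $1<p<\infty$. The comparison even holds for each control separately: on a non-round $\Gamma$ of genus zero, every nonzero admissible control of $\Sp$ has a rearrangement whose state has larger $L^2$-norm.

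The reason is an identity, proved in Section \ref{S:Averaging}. If $\Gamma$ has genus zero, then
\begin{equation}\label{E:Identity}
S_0=\int L^*S_\Gamma L\dd\nu(L)
\end{equation}
for a probability measure $\nu$ on the operators $L:L^2(\Sp)\to L^2(\Gamma)$ that preserve positivity, constants and mass. Such operators map admissible controls to admissible controls. The surface need not be close to $\Sp$, and $\nu$ does not depend on the data of \eqref{E:Problem}. Section \ref{S:Examples} shows that the assumption on the genus cannot be dropped.

\vspace{1ex}

Without the bounds $a$ and $b$, the second inequality in \eqref{E:Main} is equivalent to $\|S_\Gamma\|\ge\|S_0\|$, which is Hersch's bound $\lambda_1(\Gamma)\le2$ for the first positive eigenvalue \cite{Her70}. Quantitative refinements of Hersch's estimates are given in \cite{Liu26}, and sharp bounds for the higher eigenvalues in \cite{KNPP21}. Morpurgo \cite{Mor96} showed that the round sphere minimizes the regularized trace of $S_\Gamma$. These results concern the spectrum and do not account for pointwise bounds on the source. Such bounds are compatible with the symmetrization methods of Talenti \cite{Tal76} and of Baernstein and Taylor \cite{BT76}; see \cite{BL26} for sources with mean value zero and \cite{GMP25} for applications to control. Symmetrization, however, bounds the state from above, whereas \eqref{E:Main} needs a bound from below. We are not aware of an earlier version of \eqref{E:Identity}, or of \eqref{E:Main} with active constraints.

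Our method comes from K\"ahler geometry. Semmes \cite{Sem92} and Donaldson \cite{Don99} observed that a smooth geodesic in the space of K\"ahler metrics generates a motion which preserves area and is holomorphic in complexified time. Convexity along geodesics is an established way of proving that a special metric is a minimizer, see \cite{Che00}, \cite{Ber15} and \cite{BB17}. We apply this idea to the support function of the set of all operators $L^*S_\Gamma L$. Since geodesics need not be smooth, we use Chen's approximate geodesics \cite{Che00} and absorb their defect in a small diffusion.

Throughout, $|\Gamma|=4\pi$. The symbols $\nabla$, $\Delta$, $\dv$ and $\dd\sigma$ refer to $\Sp$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without index refer to $L^2(\Sp)$ when applied to functions or vector fields. The operator $S_\Gamma$ is self-adjoint and maps $L^2(\Gamma)$ boundedly into $H^2(\Gamma)$, hence compactly into $C(\Gamma)$. In particular the extrema defining $R_p$ and $V$ are attained.

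\section{Mass preserving lifts}\label{S:Lifts}

The lift in \cite{HV11} is composition with the closest point projection. It respects the bounds, but not the mean value. We use instead the class of Markov operators, which respect both.

\begin{LemmaAndDef}\label{L:Lifts}
A bounded linear operator $L:L^2(\Sp)\to L^2(\Gamma)$ is called a \emph{lift} if
\[
Lv\ge0\ \text{ for }v\ge0\,,\qquad L1=1\,,\qquad \int_\Gamma Lv\dd\Gamma=\int_\Sp v\dd\sigma\ \text{ for all }v\,.
\]
Every lift maps $\Uad(\Sp)$ into $\Uad(\Gamma)$ and satisfies $\|Lv\|_{L^p(\Gamma)}\le\|v\|_{L^p(\Sp)}$ for bounded $v$ and $1\le p\le\infty$. The set $\M(\Gamma)$ of all lifts is compact and metrizable in the weak operator topology. For $v,w\in L^2(\Sp)$ the maps
\[
L\mapsto S_\Gamma Lw\in C(\Gamma)\qquad\text{and}\qquad L\mapsto\langle Lv,S_\Gamma Lw\rangle_{L^2(\Gamma)}
\]
are continuous on $\M(\Gamma)$.
\end{LemmaAndDef}
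\begin{proof}
A lift preserves constant upper and lower bounds as well as mean values. Writing $|\cdot|^p$, $p<\infty$, as a supremum of countably many affine functions gives $|Lv|^p\le L|v|^p$, which we integrate. Thus $\M(\Gamma)$ is a weakly closed set of contractions between separable Hilbert spaces, and so it is compact and metrizable. The continuity statements follow from the compactness of $S_\Gamma:L^2(\Gamma)\to C(\Gamma)$.
\end{proof}

Let $\mathcal T$ be the set of area preserving, bimeasurable bijections $T:\Gamma\to\Sp$, defined up to null sets. Each $T\in\mathcal T$ gives a unitary lift $L_Tv=v\circ T$ that maps $\Uad(\Sp)$ onto $\Uad(\Gamma)$. We call $v\circ T$ a \emph{rearrangement} of $v$.

\begin{Lemma}\label{L:Brown}
The lifts $L_T$, $T\in\mathcal T$, are dense in $\M(\Gamma)$. For every $L\in\M(\Gamma)$ there is a nonnegative Borel measure $\gamma_L$ on $\Sp\times\Gamma$, whose marginals are the two area measures, such that
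\[
\langle Lv,g\rangle_{L^2(\Gamma)}=\int v(x)g(\xi)\dd\gamma_L(x,\xi)\qquad\forall v\in L^2(\Sp),\ g\in L^2(\Gamma)\,.
\]
\end{Lemma}
\begin{proof}
With normalized area, both surfaces are isomorphic to the unit interval as measure spaces. For the interval see \cite{Bro66}.
\end{proof}

From here until the end of Section \ref{S:Control}, $\Gamma$ has genus zero. By a \emph{density} we mean a positive continuous function on $\Sp$ with integral $4\pi$. The uniformization theorem identifies $\Gamma$ conformally with $\Sp$, so that $\dd\Gamma=\rho_\Gamma\dd\sigma$ and $\Delta_\Gamma=\rho_\Gamma^{-1}\Delta$ with a smooth density $\rho_\Gamma$. For $f\in H^{-1}(\Sp)$ with $\langle f,1\rangle=0$ put
\[
B(f)=\langle f,S_0f\rangle=\|\nabla S_0f\|^2\,.
\]
On these $f$ the norm $B^{1/2}$ is equivalent to that of $H^{-1}(\Sp)$. For $u\in L^2_0(\Gamma)$ the functions $S_\Gamma u$ and $S_0(\rho_\Gamma u)$ differ by a constant, hence
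\begin{equation}\label{E:Conformal}
\langle u,S_\Gamma u\rangle_{L^2(\Gamma)}=B(\rho_\Gamma u)\,.
\end{equation}

For any density $\rho$ let $\M(\rho)$ be the set of bounded, positivity preserving operators $M$ on $L^2(\Sp)$ with $M1=\rho$ and $M^*1=1$. These are the operators $\rho L$, where $L$ is a lift into $L^2(\rho\dd\sigma)$. Fix $w_1,\dots,w_k\in L^2_0(\Sp)$ with $|w_i|\le1$ and numbers $c_1,\dots,c_k$ of arbitrary sign with $\sum|c_i|\le1$, and define
\begin{equation}\label{E:Phi}
\Phi(\rho)=\max_{M\in\M(\rho)}\sum_{i=1}^kc_iB(Mw_i)\,.
\end{equation}
The maximum exists by the argument of Lemma \ref{L:Lifts}. The functions $Mw_i$ have mean value zero and satisfy $|Mw_i|\le\rho$. In particular $|\Phi(\rho)|\le\frac12\|\rho\|^2$.

\begin{Lemma}\label{L:Lipschitz}
$\Phi$ is locally Lipschitz continuous on the set of densities with respect to the maximum norm.
\end{Lemma}
\begin{proof}
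Let $\rho,\rho'$ be densities with $\delta=\|\rho-\rho'\|_{L^\infty}/\min\rho<1$, so that $\rho'\ge(1-\delta)\rho$. For $M\in\M(\rho)$ the operator
\[
M'v=(1-\delta)Mv+\big(\rho'-(1-\delta)\rho\big)\frac1{4\pi}\int_\Sp v\dd\sigma
\]
belongs to $\M(\rho')$, and $M'w_i=(1-\delta)Mw_i$. Hence $\Phi(\rho')\ge(1-\delta)^2\Phi(\rho)$. Now exchange $\rho$ and $\rho'$ and use that $\Phi$ is locally bounded.
\end{proof}

\section{The averaging identity}\label{S:Averaging}

We show that $\Phi$ is smallest at the constant density. The following paths join this density to any other smooth one. Dots denote derivatives in $t$.

\begin{Lemma}[Chen]\label{L:Chen}
Let $\hat\rho$ be a smooth density and $\epsilon>0$. There is $\phi\in C^\infty([0,1]\times\Sp)$ such that $\rho_t=1+\Delta\phi(t,\cdot)$ is positive for all $t$, $\rho_0=1$, $\rho_1=\hat\rho$, and
\begin{equation}\label{E:Geodesic}
0<\rho_t\ddot\phi-|\nabla\dot\phi|^2\le\epsilon\qquad\text{on }[0,1]\times\Sp\,.
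\end{equation}
\end{Lemma}
\begin{proof}
This is the existence of smooth $\epsilon$-geodesics between two K\"ahler potentials, in complex dimension one. The expression in \eqref{E:Geodesic} is, up to a constant factor, the complex Monge-Amp\`ere determinant of the potential $2\phi$. See \cite[Section 3]{Che00}, \cite{Blo12} and the summary in \cite[Section 3]{CTW17}.
\end{proof}

We need no bounds on $\phi$ that are uniform in $\epsilon$. The next lemma is the source of an exact cancellation, and it is false in higher genus. For a tangential field $W$ let $W^\perp$ be its rotation by a right angle.

\begin{Lemma}\label{L:Hodge}
Every square integrable tangential field $W$ on $\Sp$ satisfies
\[
B(\dv W)+B(\dv W^\perp)=\|W\|^2\,.
\]
\end{Lemma}
\begin{proof}
The sphere carries no nonzero harmonic field, so there is an orthogonal decomposition $W=\nabla g_1+(\nabla g_2)^\perp$ with $g_1,g_2\in H^1(\Sp)$. Then $\dv W=\Delta g_1$, $\dv W^\perp=-\Delta g_2$ and $B(\Delta g_j)=\|\nabla g_j\|^2$.
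\end{proof}

The functions $Mw_i$ are merely bounded. The following expansion allows us to transport them nevertheless.

\begin{Lemma}\label{L:Expansion}
Let $F^1_s,\dots,F^N_s:\Sp\to\Sp$ be smooth in $(s,x)$ with $F^j_0=\textup{id}$, and let $K_sg=\frac1N\sum_jg\circ F^j_s$. Define the field $X$ and the differential operator $A$ of order at most two by
\[
K_sg=g+sX\cdot\nabla g+\frac{s^2}2Ag+O(|s|^3)\qquad\text{for smooth }g\,.
\]
Then for $f\in L^2_0(\Sp)$ and $g=S_0f$, as $s\to0$,
\begin{equation}\label{E:Expansion}
B(K_s^*f)=B(f)+2s\langle f,X\cdot\nabla g\rangle+s^2\Big(\langle f,Ag\rangle+B\big(\dv(fX)\big)\Big)+o(s^2)\,.
\end{equation}
The sum of the terms after the linear one is bounded in modulus by $Cs^2\|f\|^2$, with $C$ independent of $f$.
\end{Lemma}
\begin{proof}
For small $s$ the $F^j_s$ are diffeomorphisms with Jacobians close to one. Taylor's formula in $s$ with integral remainder gives
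\[
\|K_sv-v\|\le C|s|\,\|v\|_{H^1}\,,\qquad\|K_sv-v-sX\cdot\nabla v\|\le Cs^2\|v\|_{H^2}\,,
\]
and by duality $\|K_s^*f-f\|_{H^{-1}}\le C|s|\,\|f\|$. The limits
\[
\frac{K_s^*f-f}s\to-\dv(fX)\ \text{ in }H^{-1}\,,\qquad\frac{K_sg-g-sX\cdot\nabla g}{s^2}\to\frac12Ag\ \text{ in }L^2
\]
hold for smooth $f$ and $g$. By the uniform bounds and density they hold for all $f\in L^2$ and $g\in H^2$. Since $K_s1=1$, the function $K_s^*f$ has mean value zero if $f$ does. Both claims now follow from
\[
B(K_s^*f)=B(f)+2\langle f,K_sg-g\rangle+B(K_s^*f-f)\,.\qedhere
\]
\end{proof}

\begin{Lemma}\label{L:Key}
Every smooth density $\hat\rho$ satisfies $\Phi(\hat\rho)\ge\Phi(1)$.
\end{Lemma}
\begin{proof}
Fix $\epsilon>0$ and take $\phi$ and $\rho_t$ from Lemma \ref{L:Chen}. We show that
\[
\psi(t)=\Phi(\rho_t)+4\pi\epsilon t^2
\]
is convex and has nonnegative right derivative at $t=0$. Then $\psi(1)\ge\psi(0)$, and $\epsilon\to0$ gives the claim. Constants may depend on $\epsilon$ and $t$.

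\emph{Step 1: two transport operators.} Fix $t\in[0,1)$, write $\rho=\rho_t$, and put
\[
X=-\frac{\nabla\dot\phi}\rho\,,\qquad Y=X^\perp\,,\qquad\kappa=\frac{\rho\ddot\phi-|\nabla\dot\phi|^2}{\rho^2}\,.
\]
Then $0<\kappa\rho^2\le\epsilon$ and
\begin{equation}\label{E:Rho}
\dot\rho=-\dv(\rho X)\,,\qquad\dv(\rho Y)=0\,,\qquad\ddot\rho=\Delta\big((|X|^2+\kappa)\rho\big)\,.
\end{equation}
Let $E_j(x)=e_j-x_jx$, $j=1,2,3$, be the tangential parts of the coordinate vectors, so that $\sum_j\nabla^2g(E_j,E_j)=\Delta g$. Let $K_s$ be the operator of Lemma \ref{L:Expansion} for the six maps
\[
x\mapsto\exp_x\Big(sX\pm s\sqrt{3\kappa}\,E_j-\frac{s^2}2\nabla_YY\Big)\,,\qquad j=1,2,3\,,
\]
where $\nabla_YY$ is the covariant derivative. Let $\tilde K_s$ be composition with the flow of $Y$ at time $s$. The first order fields of $K_s$ and $\tilde K_s$ are $X$ and $Y$, and the second order operators are
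\[
Ag=\nabla^2g(X,X)+\kappa\Delta g-\nabla_YY\cdot\nabla g\,,\qquad\tilde Ag=\nabla^2g(Y,Y)+\nabla_YY\cdot\nabla g\,.
\]
As $X$ and $Y$ are orthogonal and of equal length,
\begin{equation}\label{E:Sum}
A+\tilde A=(|X|^2+\kappa)\Delta\,.
\end{equation}
By \eqref{E:Rho} the flow of $Y$ preserves $\rho\dd\sigma$. Thus $\tilde K_s^*\rho=\rho$ and $\tilde A^*\rho=0$, and \eqref{E:Sum} gives $A^*\rho=\ddot\rho$. The density $K_s^*\rho$ is smooth in $(s,x)$, and its first two derivatives at $s=0$ are therefore $\dot\rho$ and $\ddot\rho$. Hence
\begin{equation}\label{E:Match}
\|K_s^*\rho-\rho_{t+s}\|_{L^\infty}\le C|s|^3\,.
\end{equation}

Let $M$ attain the maximum in \eqref{E:Phi} for $\rho$, and put $f_i=Mw_i$, $g_i=S_0f_i$. We have $K_s^*M\in\M(K_s^*\rho)$ and $\tilde K_s^*M\in\M(\rho)$. For small $s$ with $t+s\in[0,1]$, Lemma \ref{L:Lipschitz} and \eqref{E:Match} yield
\begin{equation}\label{E:Competitors}
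\Phi(\rho_{t+s})\ge\sum_ic_iB(K_s^*f_i)-C|s|^3\,,\qquad\Phi(\rho_t)\ge\sum_ic_iB(\tilde K_s^*f_i)\,.
\end{equation}

\emph{Step 2: convexity.} Let $0<t<1$. Add the four inequalities \eqref{E:Competitors} belonging to $s$ and $-s$, and insert \eqref{E:Expansion}. The linear terms cancel, which leaves
\[
\Phi(\rho_{t+s})+\Phi(\rho_{t-s})-2\Phi(\rho_t)\ge2s^2\sum_ic_iq_i+o(s^2)\,,
\]
where, by \eqref{E:Sum}, $\Delta g_i=-f_i$ and Lemma \ref{L:Hodge},
\[
\begin{split}
q_i&=\langle f_i,(A+\tilde A)g_i\rangle+B\big(\dv(f_iX)\big)+B\big(\dv(f_iY)\big)\\
&=-\int_\Sp(|X|^2+\kappa)f_i^2\dd\sigma+\int_\Sp|X|^2f_i^2\dd\sigma=-\int_\Sp\kappa f_i^2\dd\sigma\,.
\end{split}
\]
From $|f_i|\le\rho$ we get $|q_i|\le4\pi\epsilon$. Consequently
\[
\liminf_{s\to0}\frac{\psi(t+s)+\psi(t-s)-2\psi(t)}{s^2}\ge0\qquad\forall t\in(0,1)\,.
\]
Since $\psi$ is continuous on $[0,1]$ by Lemma \ref{L:Lipschitz}, it is convex.

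\emph{Step 3: the slope at $t=0$.} Now $\rho=1$. For every rotation $Q\in SO(3)$ the operator $v\mapsto(Mv)\circ Q$ is again a maximizer in \eqref{E:Phi}. It replaces $f_i$ and $g_i$ by $f_i\circ Q$ and $g_i\circ Q$. With $X_Q(x)=QX(Q^{-1}x)$, the first inequality in \eqref{E:Competitors} and Lemma \ref{L:Expansion} give
\[
\Phi(\rho_s)\ge\Phi(1)+2s\sum_ic_i\langle f_i,X_Q\cdot\nabla g_i\rangle-Cs^2
\]
for small $s>0$, uniformly in $Q$. The Haar average of $X_Q$ is a rotation invariant tangential field, and hence zero. Averaging the inequality gives $\Phi(\rho_s)\ge\Phi(1)-Cs^2$, as required.
\end{proof}

\begin{Theorem}[Averaging Identity]\label{T:Averaging}
Let $\Gamma$ be a smooth closed surface of genus zero and area $4\pi$. There is a Borel probability measure $\nu$ on $\M(\Gamma)$ such that
\begin{equation}\label{E:Averaging}
\langle v,S_0w\rangle=\int_{\M(\Gamma)}\langle Lv,S_\Gamma Lw\rangle_{L^2(\Gamma)}\dd\nu(L)\qquad\forall v,w\in L^2(\Sp)\,.
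\end{equation}
\end{Theorem}
\begin{proof}
The identity operator belongs to $\M(1)$. Thus \eqref{E:Conformal} and Lemma \ref{L:Key} give
\[
\max_{L\in\M(\Gamma)}\sum_{i=1}^kc_i\langle Lw_i,S_\Gamma Lw_i\rangle_{L^2(\Gamma)}=\Phi(\rho_\Gamma)\ge\Phi(1)\ge\sum_{i=1}^kc_i\langle w_i,S_0w_i\rangle\,.
\]
By homogeneity the inequality between the outer terms holds for all bounded $w_i\in L^2_0(\Sp)$ and all real $c_i$. So no hyperplane strictly separates the point $(\langle w_i,S_0w_i\rangle)_{i\le k}$ from the compact set
\[
\set{\big(\langle Lw_i,S_\Gamma Lw_i\rangle_{L^2(\Gamma)}\big)_{i\le k}}{L\in\M(\Gamma)}\subset\R^k\,,
\]
and the point lies in its convex hull.

Choose a sequence $(w_i)$ of bounded functions that is dense in $L^2_0(\Sp)$. For each $k$ we have found a probability measure $\nu_k$ that satisfies \eqref{E:Averaging} for $v=w=w_i$, $i\le k$. By Lemma \ref{L:Lifts} a subsequence converges weakly to a probability measure $\nu$ which does so for all $i$. Density and polarization extend \eqref{E:Averaging} to $v,w\in L^2_0(\Sp)$. Both sides vanish if $v$ or $w$ is constant.
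\end{proof}

Up to an arbitrarily small error in the operator norm, finitely many rearrangements suffice.

\begin{Corollary}\label{C:Hull}
Let $\Gamma$ be as in Theorem \ref{T:Averaging} and $\epsilon>0$. There are $T_1,\dots,T_N\in\mathcal T$ and weights $\theta_j\ge0$ with sum one such that
\[
\Big\|S_0-\sum_{j=1}^N\theta_jL_{T_j}^*S_\Gamma L_{T_j}\Big\|_{\mathcal L(L^2(\Sp),L^2(\Sp))}\le\epsilon\,.
\]
\end{Corollary}
\begin{proof}
Every bounded functional on the space of compact operators has the form $\Lambda(K)=\sum_{i=1}^\infty\langle v_i,Kw_i\rangle$ with $\sum\|v_i\|\|w_i\|<\infty$. The map $L\mapsto\Lambda(L^*S_\Gamma L)$ is continuous as a uniform limit of continuous functions. Hence \eqref{E:Averaging} and Lemma \ref{L:Brown} give $\Lambda(S_0)\le\sup_{T\in\mathcal T}\Lambda(L_T^*S_\Gamma L_T)$. The Hahn-Banach theorem completes the proof.
\end{proof}

\section{Comparison of the control problems}\label{S:Control}

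We begin with a single control. The inequality has the opposite direction to those obtained by symmetrization.

\begin{Theorem}[Reverse Comparison]\label{T:Comparison}
Let $\Gamma$ be a smooth closed surface of genus zero and area $4\pi$. Let $u_0\in L^2_0(\Sp)$ be bounded and let $F:\R\to\R$ be convex. Then
\begin{equation}\label{E:Comparison}
\sup_{T\in\mathcal T}\int_\Gamma F\big(S_\Gamma(u_0\circ T)\big)\dd\Gamma\ge\int_\Sp F(S_0u_0)\dd\sigma\,.
\end{equation}
The inequality is strict if $F$ is strictly convex, $u_0\ne0$, and $\Gamma$ is not a round sphere.
\end{Theorem}
\begin{proof}
Put $y_0=S_0u_0$ and $y_L=S_\Gamma Lu_0$. By Lemmas \ref{L:Lifts} and \ref{L:Brown} the left-hand side of \eqref{E:Comparison} is the maximum of $\int_\Gamma F(y_L)\dd\Gamma$ over $\M(\Gamma)$. Let $F'$ be the right derivative of $F$. The function $v=F'(y_0)$ is bounded, and
\[
D_L(x,\xi)=F(y_L(\xi))-F(y_0(x))-v(x)\big(y_L(\xi)-y_0(x)\big)\ge0\,.
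\]
Integrate against $\gamma_L$ and then against $\nu$. The last term disappears by \eqref{E:Averaging} with $w=u_0$, so that
\begin{equation}\label{E:Deficit}
\int_{\M(\Gamma)}\int_\Gamma F(y_L)\dd\Gamma\dd\nu-\int_\Sp F(y_0)\dd\sigma=\int_{\M(\Gamma)}\int D_L\dd\gamma_L\dd\nu\ge0\,.
\end{equation}
This proves \eqref{E:Comparison}.

Now let $F$ be strictly convex and $u_0\ne0$, and assume equality in \eqref{E:Comparison}. Both sides are unchanged if $u_0$ is replaced by $w=u_0\circ Q$ with $Q\in SO(3)$. For each such $w$ the expression \eqref{E:Deficit} therefore vanishes. By strict convexity and the continuity of the states, $\nu$-almost every $L$ satisfies
\begin{equation}\label{E:Support}
(S_\Gamma Lw)(\xi)=(S_0w)(x)\qquad\forall(x,\xi)\in\operatorname{supp}\gamma_L\,.
\end{equation}
Fix one $L$ for which this holds for a countable dense set of rotations. Then \eqref{E:Support} extends to the closed span in $L^2_0(\Sp)$ of all rotations of $u_0$. That space is nonzero and rotation invariant, so it contains all spherical harmonics of some degree $\ell\ge1$.

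Put $\lambda=\ell(\ell+1)$. Let the components of $H:\Sp\to\R^{2\ell+1}$ be an orthonormal basis of these harmonics, multiplied by the constant that makes $|H|\equiv1$. Define $Z=\lambda S_\Gamma LH$ componentwise. Equation \eqref{E:Support} says that $Z(\xi)=H(x)$ on $\operatorname{supp}\gamma_L$. By Lemma \ref{L:Brown} this implies $LH=Z$. Moreover, the compact set $\operatorname{supp}\gamma_L$ projects onto $\Gamma$. Hence
\[
-\Delta_\Gamma Z=\lambda Z\,,\qquad Z(\Gamma)\subset H(\Sp)\,,\qquad|Z|\equiv1\,.
\]
In particular $Z$ is smooth, and $\Delta_\Gamma|Z|^2=0$ gives $|\nabla_\Gamma Z|^2=\lambda$.

We conclude with Hopf's classical argument. In a conformal coordinate $\zeta$ the vector $Z_{\zeta\bar\zeta}$ is parallel to $Z$, so $\partial_{\bar\zeta}(Z_\zeta\cdot Z_\zeta)=0$. A holomorphic quadratic differential on a surface of genus zero vanishes. Thus $Z$ is conformal, and it multiplies the metric of $\Gamma$ by the constant $\lambda/2$. In the same way $H$ multiplies the metric of $\Sp$ by $\lambda/2$. The set $H(\Sp)$ is an orbit of a linear action of $SO(3)$, hence an embedded surface, and its Gauss curvature is $2/\lambda$. Since $Z$ maps into this surface, $\Gamma$ has Gauss curvature one. By Liebmann's theorem it is a round sphere.
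\end{proof}

\begin{Theorem}[Optimal Value]\label{T:Value}
Let $\Gamma$ be a smooth closed surface of genus zero and area $4\pi$, and let $a<0<b$, $\alpha>0$, $r>0$. Then $V(\Gamma)\le V(\Sp)$, with equality if and only if $\Gamma$ is a round sphere.
\end{Theorem}
\begin{proof}
Minimizing over $z$ first gives
\begin{equation}\label{E:V}
V(\Gamma)=\min_{u\in\Uad(\Gamma)}\ \frac12\big(r-\|S_\Gamma u\|_{L^2(\Gamma)}\big)^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2\,.
\end{equation}
Let $u_0$ be a minimizer for $\Sp$. A small positive multiple of any nonzero admissible control is better than zero, so $u_0\ne0$. If $\Gamma$ is not round, Theorem \ref{T:Comparison} with $F(y)=y^2$ provides a rearrangement $u$ of $u_0$ for which
\[
\theta=\|S_0u_0\|\,/\,\|S_\Gamma u\|_{L^2(\Gamma)}<1\,.
\]
The control $\theta u$ is admissible on $\Gamma$. In \eqref{E:V} it has the same first term as $u_0$ and a strictly smaller second term.
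\end{proof}

For the reachable set the sharp constants are explicit. With $\tau=(a+b)/(b-a)$, let $u_*\in\Uad(\Sp)$ equal $b$ for $x_3>\tau$ and $a$ elsewhere. Its state $y_*=S_0u_*$ depends only on $x_3$ and solves $-((1-x_3^2)y_*')'=u_*$. Integration gives
\[
y_*(x)=\begin{cases}
|a|\ln\big(1+\frac b{|a|}\big)+b\ln\frac{1+x_3}2\,,&x_3\ge\tau\,,\\[1ex]
-b\ln\big(1+\frac{|a|}b\big)-|a|\ln\frac{1-x_3}2\,,&x_3\le\tau\,.
\end{cases}
\]
We write $\osc y=\max y-\min y$.

\begin{Theorem}[Reachable Set]\label{T:Reach}
Let $\Gamma$ be a smooth closed surface of genus zero and area $4\pi$, and let $a<0<b$. Then
\begin{align}
R_p(\Gamma)&\ge\|y_*\|_{L^p(\Sp)}\,,\qquad1\le p\le\infty\,,\label{E:Radius}\\
\max_{u\in\Uad(\Gamma)}\osc S_\Gamma u&\ge|a|\ln\Big(1+\frac b{|a|}\Big)+b\ln\Big(1+\frac{|a|}b\Big)\,.\label{E:Osc}
\end{align}
Both are equalities for $\Gamma=\Sp$. For $1<p<\infty$, equality in \eqref{E:Radius} holds only for round spheres.
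\end{Theorem}
\begin{proof}
For continuous $y$ on either surface, $\|y\|_{L^p}$ is the supremum of $\int vy$ over bounded $v$ with $\|v\|_{L^{p'}}\le1$, where $p'$ is the conjugate exponent. Likewise $\osc y$ is the supremum over bounded $v$ with mean value zero and $\|v\|_{L^1}\le2$. Lifts preserve these conditions on $v$, and \eqref{E:Averaging} gives
\[
\langle v,y_*\rangle\le\max_{L\in\M(\Gamma)}\langle Lv,S_\Gamma Lu_*\rangle_{L^2(\Gamma)}\,.
\]
Since $Lu_*\in\Uad(\Gamma)$, both inequalities follow. Theorem \ref{T:Comparison} with $F(y)=|y|^p$ gives the last assertion.

It remains to show that $u_*$ is the best control on $\Sp$. Let $v^\#$ be the nondecreasing function of $x_3$ that has the same distribution as $v$. By \cite{BT76}, for bounded nondecreasing $G$ on $[-1,1]$ the integral $\iint v(x)G(x\cdot x')u(x')\dd\sigma\dd\sigma$ does not decrease when $v,u$ are replaced by $v^\#,u^\#$. For bounded $v,u$ this extends by truncation to the kernel $G(t)=-\frac1{4\pi}(1+\ln\frac{1-t}2)$ of $S_0$. Hence for $u\in\Uad(\Sp)$
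\[
\langle v,S_0u\rangle\le\langle S_0v^\#,u^\#\rangle\le\langle S_0v^\#,u_*\rangle=\langle v^\#,y_*\rangle\,.
\]
For the second step let $\bar v$ be the mean value of $v$. The function $g=S_0v^\#$ of $x_3$ satisfies $(1-x_3^2)g'=\int_{x_3}^1(v^\#-\bar v)\ge0$. Therefore $(g-g(\tau))(u_*-u^\#)\ge0$, while $u_*-u^\#$ has mean value zero. As $v^\#$ has the same mean value and norms as $v$, the proof is complete.
\end{proof}

The sphere is also extremal when one averages over the direction of the target. Let $\eta$ be Gaussian white noise on a Hilbert space. The mean width of a subset $\mathcal R$ is the supremum $\omega(\mathcal R)$ of $\mathbb E\max_i\eta(y_i)$ over finite families $y_i\in\mathcal R$.

\begin{Corollary}\label{C:Width}
Under the assumptions of Theorem \ref{T:Reach}, $\omega(S_\Gamma\Uad(\Gamma))\ge\omega(S_0\Uad(\Sp))$.
\end{Corollary}
\begin{proof}
The function $K\mapsto\omega(K\Uad(\Sp))$ is a supremum of convex, norm continuous functions of the operator $K$. It takes the value $\omega(S_\Gamma\Uad(\Gamma))$ at every $L_T^*S_\Gamma L_T$. Apply Corollary \ref{C:Hull}.
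\end{proof}

\section{Examples}\label{S:Examples}

\begin{Example}[Sphere]\label{Ex:Sphere}
Take $a=-1$ and $b=1$, as in the example Sphere II of \cite{HV11}. Then $y_*=\operatorname{sign}(x_3)\ln(1+|x_3|)$. Every smooth closed surface of genus zero and area $4\pi$ thus admits an admissible control whose state has oscillation at least $2\ln2$, and
\[
R_2(\Gamma)\ge\sqrt{8\pi}\,(1-\ln2)\approx1.54\,.
\]
By comparison, the admissible first eigenfunctions of $\Sp$ reach only $\|S_0x_3\|=\sqrt{\pi/3}\approx1.02$.
\end{Example}

\begin{Example}[Tube]
There is no upper bound for $R_2$ in genus zero. Let $\Gamma$ be a circular cylinder of radius $\delta$ around the $x_3$-axis, closed by smooth caps of size $\delta$, symmetric under $x_3\mapsto-x_3$ and of area $4\pi$. The control $u=\min(|a|,b)\operatorname{sign}(x_3)$ is admissible, and $|\nabla_\Gamma x_3|\le1$ gives
\[
\langle u,x_3\rangle_{L^2(\Gamma)}^2\le4\pi\langle u,S_\Gamma u\rangle_{L^2(\Gamma)}\le4\pi\|u\|_{L^2(\Gamma)}R_2(\Gamma)\,.
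\]
The left-hand side is of order $\delta^{-2}$, so $R_2(\Gamma)\to\infty$ as $\delta\to0$.
\end{Example}

\begin{Example}[Torus]
The flat square torus of area $4\pi$ has $\lambda_1=\pi$. By the Nash-Kuiper theorem \cite{Kui55} it has an isometric $C^1$-embedding into $\R^3$. Smoothing and rescaling this embedding changes the metric uniformly by as little as we wish. We obtain a smooth torus $\Gamma\subset\R^3$ of area $4\pi$ with $\lambda_1(\Gamma)>3$.

Then $\|S_\Gamma\|<\frac13<\frac12=\|S_0\|$, which rules out \eqref{E:Identity}. For the bounds of Example \ref{Ex:Sphere} we get $R_2(\Gamma)\le\sqrt{4\pi}/3<R_2(\Sp)$. If $r$ is so small that the best multiple of $x_3$ in \eqref{E:V} is admissible on $\Sp$, then also
\[
V(\Sp)\le\frac{r^2}2\,\frac{4\alpha}{1+4\alpha}<\frac{r^2}2\,\frac{9\alpha}{1+9\alpha}\le V(\Gamma)\,.
\]
\end{Example}

We have not treated the equation $-\Delta_\Gamma y+\mathbf cy=u$ with $\mathbf c>0$. There \cite{HV11} impose no condition on the mean value, a constant control produces the largest state, and the radius of the reachable set does not depend on the shape. Whether \eqref{E:Main} persists for $\mathbf c>0$ and controls with mean value zero is left open.

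\begin{thebibliography}{KNPP21}

\bibitem[AHK16]{AHK16}
A. Ahmad Ali, M. Hinze, and H. Kr\"oner.
\newblock Optimal control of elliptic surface PDEs with pointwise bounds on the state.
\newblock arXiv:1606.03025, 2016.

\bibitem[BB17]{BB17}
R.~J. Berman and B. Berndtsson.
\newblock Convexity of the K-energy on the space of K\"ahler metrics and uniqueness of extremal metrics.
\newblock {\em J. Amer. Math. Soc.}, 30(4):1165--1196, 2017.

\bibitem[Ber15]{Ber15}
B. Berndtsson.
\newblock A Brunn-Minkowski type inequality for Fano manifolds and some uniqueness theorems in K\"ahler geometry.
\newblock {\em Invent. Math.}, 200:149--200, 2015.

\bibitem[BL26]{BL26}
D. Bucur and R.~S. Laugesen.
\newblock Elliptic rearrangement for Poisson equations with mean-zero data.
\newblock arXiv:2610.29783, 2026.

\bibitem[B{\l}o12]{Blo12}
Z. B{\l}ocki.
\newblock On geodesics in the space of K\"ahler metrics.
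\newblock In {\em Advances in Geometric Analysis}, Adv. Lect. Math. 21, 3--19. International Press, 2012.

\bibitem[Bro66]{Bro66}
J.~R. Brown.
\newblock Approximation theorems for Markov operators.
\newblock {\em Pacific J. Math.}, 16:13--23, 1966.

\bibitem[BT76]{BT76}
A. Baernstein II and B.~A. Taylor.
\newblock Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space.
\newblock {\em Duke Math. J.}, 43:245--268, 1976.

\bibitem[Che00]{Che00}
X.~X. Chen.
\newblock The space of K\"ahler metrics.
\newblock {\em J. Differential Geom.}, 56(2):189--234, 2000.

\bibitem[CTW17]{CTW17}
J. Chu, V. Tosatti, and B. Weinkove.
\newblock On the $C^{1,1}$ regularity of geodesics in the space of K\"ahler metrics.
\newblock {\em Ann. PDE}, 3:15, 2017.

\bibitem[Don99]{Don99}
S.~K. Donaldson.
\newblock Symmetric spaces, K\"ahler geometry and Hamiltonian dynamics.
\newblock In {\em Northern California Symplectic Geometry Seminar}, 13--33. Amer. Math. Soc., 1999.

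\bibitem[GMP25]{GMP25}
A. Gentile, I. Mazari-Fouquer, and R. Prunier.
\newblock Some optimal control and shape optimisation problems for bulk-surface cooperative systems.
\newblock arXiv:2505.20865, 2025.

\bibitem[Her70]{Her70}
J. Hersch.
\newblock Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes.
\newblock {\em C. R. Acad. Sci. Paris S\'er. A}, 270:1645--1648, 1970.

\bibitem[HV11]{HV11}
M. Hinze and M. Vierling.
\newblock Optimal control of the Laplace-Beltrami operator on compact surfaces -- concept and numerical treatment.
\newblock arXiv:1101.1385, 2011.

\bibitem[KNPP21]{KNPP21}
M. Karpukhin, N. Nadirashvili, A.~V. Penskoi, and I. Polterovich.
\newblock An isoperimetric inequality for Laplace eigenvalues on the sphere.
\newblock {\em J. Differential Geom.}, 118(2):313--333, 2021.

\bibitem[Kui55]{Kui55}
N.~H. Kuiper.
\newblock On $C^1$-isometric imbeddings I, II.
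\newblock {\em Indag. Math.}, 17:545--556, 683--689, 1955.

\bibitem[Liu26]{Liu26}
H. Liu.
\newblock Spectral estimates for compact Riemann surfaces via K\"ahler potentials.
\newblock arXiv:2609.14333, 2026.

\bibitem[Mor96]{Mor96}
C. Morpurgo.
\newblock The logarithmic Hardy-Littlewood-Sobolev inequality and extremals of zeta functions on $S^n$.
\newblock {\em Geom. Funct. Anal.}, 6:146--187, 1996.

\bibitem[Sem92]{Sem92}
S. Semmes.
\newblock Complex Monge-Amp\`ere and symplectic manifolds.
\newblock {\em Amer. J. Math.}, 114(3):495--550, 1992.

\bibitem[Tal76]{Tal76}
G. Talenti.
\newblock Elliptic equations and rearrangements.
\newblock {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 3:697--718, 1976.

\bibitem[Vie11]{Vie11}
M. Vierling.
\newblock Control-constrained parabolic optimal control problems on evolving surfaces -- theory and variational discretization.
\newblock arXiv:1106.0622, 2011.

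\end{thebibliography}
\end{document}
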